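\documentclass[11pt]{llncs}

\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amssymb,amsmath}

\newcommand{\set}[1]{\{ #1 \}}
\newcommand{\PSPACE}{\mathrm{PSPACE}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\coNP}{\mathrm{coNP}}
\newcommand{\NTIME}{\mathrm{NTIME}}
\newcommand{\coNTIME}{\mathrm{coNTIME}}
\newcommand{\NSUBEXP}{\mathrm{NSUBEXP}}
\newcommand{\QBF}{\mathrm{QBF}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\Apx}{\mathrm{Apx}}
\newcommand{\Attr}{\mathrm{Attr}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\W}{\mathcal{W}}

\begin{document}
\title{Generalized reachability games are\\ PSPACE-complete for every constant gap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\maketitle

\begin{abstract}
In a generalized reachability game, Eve must visit each of $k$ sets of vertices.
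Fijalkow and Horn showed that deciding the winner is $\PSPACE$-complete.
We prove that for every constant $g$ it is $\PSPACE$-complete to tell the games that Eve wins
from those where Adam can hold her to fewer than $k/g$ sets, even on acyclic arenas.
This does not extend to any gap $g(k)$ tending to infinity,
unless $\PSPACE$ is contained in nondeterministic subexponential time.
For every fixed $0<\eta<1$, the problem is $\coNP$-hard with gap $2^{(\log k)^{1-\eta}}$
and belongs to $\coNP$ with gap $k^\eta$.
Finally, we consider sets of size at most a constant $s \ge 2$, without the promise that Eve visits all of them in positive instances.
Approximating the number of sets she can visit is then $\PSPACE$-hard within a factor $1+\Omega(s)$,
while for the factor $s$ the corresponding promise problem is in $\coNP$.
\end{abstract}

\section{Introduction}

\medskip\noindent{\bf Games with several goals.}
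A controller facing an unpredictable environment can be modeled by two players, Eve and Adam,
who move a token in a finite graph.
A generalized reachability objective gives Eve $k$ goals, called colors:
each is a set of vertices that the token has to visit at some point.
Fijalkow and Horn~\cite{FH10} proved that deciding whether she can achieve all of them is $\PSPACE$-complete.
The same games arise in testing, where colors are coverage goals,
and Chatterjee, de Alfaro and Majumdar~\cite{CAM08} obtained $\PSPACE$-completeness in that setting.
Later work has studied small reachability sets, memory,
and the exact number of colors that Eve can guarantee~\cite{BHP25,BFH26,Nei26}.

\medskip\noindent{\bf Losing by a wide margin.}
These hardness results separate $k$ colors from $k-1$.
One may hope that it is easier to separate a system that meets all its goals from one that meets hardly any.
Applying the reduction of~\cite{FH10} to the formulas given by the debate theorem of
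Condon, Feigenbaum, Lund and Shor~\cite{CFLS95} shows that separating $k$ from $(1-\varepsilon)k$ is $\PSPACE$-hard
for \emph{some} $\varepsilon>0$.
To our knowledge no larger gap was known to be $\PSPACE$-hard.
We show that every constant gap is, and give evidence that this is where $\PSPACE$-hardness ends.

\medskip\noindent{\bf Related techniques.}
Our gap amplification follows the idea of recursive composition used by Halperin and Krauthgamer~\cite{HK03}
for group Steiner trees, where overlaps cause a small loss at each level.
From their result, Chekuri and P\'al~\cite{CP05} derived inapproximability for submodular orienteering,
a one-player relative of our problem, for which they also gave the recursive greedy algorithm.
Our upper bounds are inspired by that algorithm.
With two players, the colors collected on a part of the play depend on Adam,
and we deal with this by guessing them.

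\section{Definitions}

An \emph{arena} is a finite directed graph $(V,E)$ with $n$ vertices,
each of which has a successor and belongs either to Eve or to Adam.
A \emph{play} is an infinite path, in which the owner of the current vertex selects the next one.
A \emph{strategy} makes these selections for one player, as a function of the path so far.
For $U \subseteq V$, the attractor $\Attr(U)$ is the set of vertices from which Eve can force a visit to $U$.
It is computable in linear time, and from any other vertex Adam can stay outside $\Attr(U)$ forever.

A \emph{generalized reachability game} $\G$ consists of an arena, an initial vertex $v_0$,
and \emph{reachability sets} $F_1,\ldots,F_k \subseteq V$, with $k \ge 1$.
Its size is $N = |V|+|E|+k+\sum_i |F_i|$.
The vertices of $F_i$ \emph{carry color} $i$, and a path \emph{sees} the colors carried by its vertices.
The \emph{value} $\val(\G)$ is the largest $t$ such that Eve has a strategy
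all of whose plays from $v_0$ see at least $t$ colors.
Eve \emph{wins} if $\val(\G)=k$.
Recording the set of colors seen yields an ordinary reachability game for each $t$.
Hence Adam has an \emph{optimal} strategy, all of whose plays see at most $\val(\G)$ colors,
and the value is computable in time $2^k N^{O(1)}$.
It is also computable in polynomial space~\cite{CAM08}.

A game is \emph{acyclic} if its only cycle is a self-loop on an uncolored sink.
It is \emph{simple} if the $F_i$ are pairwise disjoint.
Any game can be made simple by replacing each vertex that carries several colors by a path showing them one at a time.
This multiplies $N$ by at most a constant, and preserves $k$, the value, the sizes $|F_i|$ and acyclicity.

\begin{example}
Take an initial vertex with $k$ successors, each carrying its own color.
If all of them lead back to the initial vertex, the value is $k$ when Eve owns that vertex and $1$ when Adam does.
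If they are sinks, the value is $1$ in both cases, although in the first Eve can reach any color she likes.
\end{example}

\medskip\noindent{\bf Gap problems.}
Let $g \ge 1$ be a constant or a function of $k$. We study two promise problems:
\[
\begin{array}{l@{\qquad}l@{\qquad}l@{\qquad}l}
 & \text{input} & \text{positive instances} & \text{negative instances}\\[2pt]
\Gap_g & \G & \val(\G)=k & \val(\G)<k/g\\
\Apx_g & \G \text{ and } t\in\mathbb{N} & \val(\G)>gt & \val(\G)\le t
\end{array}
\]
Deciding the winner is $\Gap_1$.
A promise problem is hard for a class if every language of the class has a polynomial-time reduction
sending members to positive instances and non-members to negative ones.
It is in $\coNTIME(T)$ if a nondeterministic machine running in time $O(T)$
accepts every negative instance and no positive one, and in $\coNP$ if $T$ can be taken polynomial.
Since games with boundedly many colors are solved in polynomial time, only the values of $g$ for large $k$ matter.
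We write $\NSUBEXP=\bigcap_{\eta>0}\NTIME(2^{L^\eta})$, where $L$ is the input length.

\medskip\noindent{\bf Contributions.}
Below, $0<\eta<1$ is an arbitrary constant.
\begin{itemize}
\item Our main result is that $\Gap_g$ is $\PSPACE$-complete for every constant $g$,
already for simple acyclic games with reachability sets of size $2^{O(g)}$ (Theorem~\ref{thm:main}).
Under quasi-polynomial reductions, hardness extends to $g=(\log k)^{1-\eta}$.

\item For integer $g$, we place $\Gap_g$ in $\coNTIME(N^{O(g k^{1/g})})$ (Theorem~\ref{thm:upper}).
So no gap tending to infinity is $\PSPACE$-hard, unless $\PSPACE\subseteq\NSUBEXP$.
The gap $k^\eta$ is in $\coNP$.
Nondeterminism appears to be needed in these bounds, at least for gaps up to $2^{(\log k)^{1-\eta}}$,
which are $\coNP$-hard (Theorem~\ref{thm:conp}).

\item For reachability sets of size at most a constant $s\ge2$, we locate the corresponding threshold for $\Apx_g$ up to a constant factor.
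The problem is $\PSPACE$-complete for $g=1+c(s-1)$, with $c>0$ an absolute constant,
and is in $\coNP$ for $g=s$ (Theorem~\ref{thm:size}).
\end{itemize}

\medskip\noindent{\bf Outline.}
Section~3 treats $\Gap_g$, starting with constant gaps and moving to larger ones.
Section~4 treats reachability sets of bounded size.

\section{The complexity of generalized reachability games with a gap}

\subsection{$\PSPACE$-completeness for constant gaps}

We start from the following form of the debate theorem.
A quantified formula is viewed as a game in which Eve sets the existential variables and Adam the universal ones,
in the order of quantification.

\begin{theorem}[Condon, Feigenbaum, Lund and Shor~\cite{CFLS95}]
\label{thm:cfls}
There are a constant $\varepsilon_0\in(0,1)$ and a polynomial-time reduction from $\QBF$
to quantified formulas $\Phi$ in $3$-CNF with the following properties.
A true instance is sent to a true formula.
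A false instance is sent to a formula in which Adam has a strategy falsifying at least a fraction $\varepsilon_0$ of the clauses.
\end{theorem}

In the reduction of~\cite{FH10}, the colors are the clauses.
On the games it produces, $\Gap_2$ is easy, whatever the formula.
Indeed, if some non-tautological clause has no existential literal, Eve does not win.
Otherwise she satisfies half of the clauses by setting all her variables to true, or all to false.
We therefore use a different game, in which every missed color is paid for by a repeated one,
and then compose this game with itself.

\medskip\noindent{\bf The base game.}
Let $\Phi$ come from Theorem~\ref{thm:cfls} and have $m$ clauses.
We assume that every variable occurs and that every clause has exactly three literals, possibly repeated.
We also assume that $\kappa=6m$ is a perfect square:
a formula with $m_0$ clauses gets this property when each clause is repeated $6m_0$ times.

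A \emph{position} is one of the $3m$ occurrences of literals.
The set of colors is $\Gamma=\set{(p,b)\mid p \text{ a position},\ b\in\set{0,1}}$, so $|\Gamma|=\kappa$.
The game $\B$ consists of the following two parts in sequence, and then an uncolored sink.
\begin{itemize}
\item The \emph{assignment part} $\D$ goes through the variables in the order of quantification.
For a variable $x$, the player who sets it chooses between two paths, one for each truth value, which then rejoin.
Each path has one vertex for every position $p$ containing $x$ or $\neg x$.
This vertex carries $(p,b)$, where $b$ is the resulting truth value of the literal at $p$.

\item The \emph{claim part} goes through the clauses.
For a clause with positions $p_1,p_2,p_3$, Eve chooses among seven paths, which then rejoin.
They are indexed by the triples $(b_1,b_2,b_3)\ne(0,0,0)$,
and each has three vertices, carrying $(p_1,1-b_1)$, $(p_2,1-b_2)$ and $(p_3,1-b_3)$.
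\end{itemize}

\begin{example}
Suppose that the assignment falsifies a clause, so that $(p_1,0)$, $(p_2,0)$ and $(p_3,0)$ are seen in $\D$.
If Eve claims $(1,0,0)$, she sees $(p_1,0)$, $(p_2,1)$ and $(p_3,1)$.
The color $(p_1,0)$ is repeated and $(p_1,1)$ is missed.
\end{example}

\begin{lemma}[Base game]
\label{lem:base}
The game $\B$ is simple and acyclic, each color is carried by at most five vertices,
and every play visits exactly $\kappa$ colored vertices.
If $\Phi$ is true, Eve wins. Otherwise $\val(\B)\le(1-\delta)\kappa$, where $\delta=\varepsilon_0/6$.
\end{lemma}

\begin{proof}
A color occurs once in $\D$ and at most four times in the claim part,
and a play visits $3m$ colored vertices in each part.
If $\Phi$ is true, Eve satisfies all clauses and claims the actual truth values of their literals.
She then sees both colors of every position.
Otherwise Adam falsifies at least $\varepsilon_0 m=\delta\kappa$ clauses.
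In each of them Eve claims $b_a=1$ for some $a$, and the color $(p_a,1)$ is seen in neither part.
\qed
\end{proof}

\medskip\noindent{\bf Composition.}
We use the expanders of Gabber and Galil~\cite{GG81}; see~\cite[Section~8]{HLW06}.
For every perfect square $K$ one can construct, in time polynomial in $K$,
an $8$-regular undirected multigraph on $K$ vertices
whose random-walk matrix has norm at most $\lambda_0$ on the vectors with sum zero,
where $\lambda_0<1$ is an absolute constant.
For $0<\lambda\le1/2$, a power of this graph has norm at most $\lambda$ on these vectors
and degree $d=(1/\lambda)^{O(1)}$.

Let $\Hh$ be an acyclic game with $K$ colors, where $K$ is a perfect square,
and take such a $d$-regular graph on its colors.
Let $\Omega$ be the set of its $Kd^4$ walks with four edges,
and write $\omega_1,\ldots,\omega_5$ for the successive vertices of $\omega\in\Omega$.
For each $i\in\Gamma$, number the vertices of $\B$ carrying $i$ by distinct integers $a\in\set{1,\ldots,5}$.

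The game $\B[\Hh]$ is obtained from $\B$ by replacing vertex number $a$ of color $i$ by a copy $\Hh_{i,a}$ of the arena of $\Hh$.
The copy is entered at its initial vertex,
and the loop on its sink becomes an edge to the unique successor of the replaced vertex.
The colors of $\B[\Hh]$ are the pairs $(i,\omega)\in\Gamma\times\Omega$.
The color $(i,\omega)$ is carried, for each $a$, by the vertices of $\Hh_{i,a}$ that carry $\omega_a$ in $\Hh$.
This game is acyclic and its number of colors $\kappa Kd^4$ is a perfect square, so the construction can be iterated.

We write $\alpha(\G)$ for the value of a game $\G$ divided by its number of colors.

\begin{lemma}[Composition]
\label{lem:comp}
If $\Phi$ is true and Eve wins $\Hh$, then she wins $\B[\Hh]$.
If $\Phi$ is false and $\alpha=\alpha(\Hh)$, then
\[
\alpha(\B[\Hh])\ \le\ \alpha-\delta\cdot\max(0,\ \alpha^2-\lambda\alpha).
\]
\end{lemma}

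\begin{proof}
Since $\Hh$ is acyclic, every copy that is entered is also left,
so a play of $\B[\Hh]$ projects to a play of $\B$.
A player can thus follow a strategy of $\B$ on the projection,
and start a strategy of $\Hh$ afresh in each copy.

In the first case Eve does so with winning strategies.
For every color $(i,\omega)$, some copy $\Hh_{i,a}$ is visited,
and there she reaches a vertex carrying $\omega_a$ in $\Hh$.

In the second case Adam does so with optimal strategies. Fix a resulting play.
Let $\mu_i$ be the number of indices $a$ such that $\Hh_{i,a}$ is visited.
By Lemma~\ref{lem:base}, $\sum_i\mu_i=\kappa$ and at most $(1-\delta)\kappa$ of the $\mu_i$ are positive. Hence
\begin{equation}
\label{eq:repeat}
\sum_{i:\,\mu_i>0}(\mu_i-1)\ \ge\ \delta\kappa .
\end{equation}
Fix $i$ with $\mu_i>0$.
For each visited copy $\Hh_{i,a}$, choose a set $S_a$ of exactly $\val(\Hh)=\alpha K$ colors of $\Hh$
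containing those seen in that copy.
Draw $\omega$ uniformly from $\Omega$, and let $E_a$ be the event $\omega_a\in S_a$.
It has probability $\alpha$, and $(i,\omega)$ is seen only if some $E_a$ occurs.

Write the indicator vector of $S_a$ as $\alpha\mathbf{1}+f_a$.
Then $f_a$ has sum zero and $\|f_a\|^2\le\alpha K$.
If $M$ is the random-walk matrix and $a<a'$, we get
\[
\Pr[E_a\cap E_{a'}]\ =\ \alpha^2+\frac1K\langle f_a,M^{a'-a}f_{a'}\rangle\ \ge\ \alpha^2-\lambda\alpha .
\]
Put $\theta=\max(0,\alpha^2-\lambda\alpha)$.
Each event after the first adds at most $\alpha-\theta$ to the probability of the union,
which is therefore at most $\mu_i\alpha-(\mu_i-1)\theta$.
When $\mu_i=0$, no color $(i,\omega)$ is seen.
Averaging over $i$ and using~\eqref{eq:repeat}, the fraction of colors seen is at most $\alpha-\delta\theta$.
\qed
\end{proof}

\begin{theorem}[Constant gaps]
\label{thm:main}
For every constant $g\ge1$, the problem $\Gap_g$ is $\PSPACE$-complete,
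even for simple acyclic games with reachability sets of size $2^{O(g)}$.
For every $0<\eta<1$, the problem $\Gap_{(\log k)^{1-\eta}}$ is $\PSPACE$-hard under quasi-polynomial-time reductions.
\end{theorem}

\begin{proof}
Membership follows from~\cite{FH10}.
For hardness we may assume that $g\ge2$ is an integer.
Set $\lambda=1/(2g)$ and $h=\lceil 2g/\delta\rceil$.
Define $\Hh_0=\B$ and $\Hh_{j+1}=\B[\Hh_j]$, and let $\alpha_j=\alpha(\Hh_j)$.
If $\Phi$ is true, Eve wins $\Hh_h$.

Let $\Phi$ be false, and suppose that $\alpha_h\ge1/g$.
By Lemma~\ref{lem:comp} the sequence $(\alpha_j)$ is non-increasing, so $\alpha_j\ge2\lambda$ for all $j\le h$.
The lemma then gives $\alpha_{j+1}\le\alpha_j(1-\delta\alpha_j/2)$ for $j<h$, whence
\[
\frac1{\alpha_{j+1}}\ \ge\ \frac1{\alpha_j}+\frac\delta2 .
\]
Thus $1/\alpha_h\ge1+g$, a contradiction. So $\Hh_h$ is a negative instance.

The game $\Hh_h$ has an arena of size $|\Phi|^{O(h)}$,
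it has $\kappa^{h+1}d^{4h}$ colors, and its reachability sets have size at most $5^{h+1}$.
As $d=g^{O(1)}$, it can be built and made simple in time
\begin{equation}
\label{eq:size}
(g\,|\Phi|)^{O(g)} ,
\end{equation}
with an absolute constant in the exponent. This proves the first statement.

For the second, choose an integer $c$ with $(1+1/c)(1-\eta)<1$ and take $g=\lceil\log|\Phi|\rceil^c$.
Then~\eqref{eq:size} is quasi-polynomial and $\log k=O(g^{1+1/c})$,
so $g\ge(\log k)^{1-\eta}$ for all large enough $\Phi$.
\qed
\end{proof}

In particular, approximating the value within any constant factor is $\PSPACE$-hard.
The same holds for the variant of~\cite{BHP25} in which Eve announces beforehand the colors she will see,
since its optimum is at most $\val(\G)$, and equals $k$ when she wins.

\subsection{Upper bounds for growing gaps}

The following bounds hold on all arenas.

\begin{theorem}[Certificates for Adam]
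\label{thm:upper}
\begin{enumerate}
\item For every integer $g\ge1$, the problem $\Gap_g$ is in $\coNTIME(N^{O(gk^{1/g})})$.
The algorithm and the constant in the exponent do not depend on $g$.
\item For every $\eta>0$, the problem $\Gap_{k^\eta}$ is in $\coNP$.
\end{enumerate}
\end{theorem}

We cut a play into phases according to the number of colors seen.
There are exponentially many sets of colors with which a phase can end at a given vertex.
The certificate names only one of them, and Adam continues as if that set had been seen.
He may lose the named colors in addition to the real ones,
and this loss adds up over the levels of a recursion instead of multiplying.

Assume that the game is simple.
A path $u_0\cdots u_\ell$, with $\ell\ge0$, \emph{gains} the colors carried by $u_0,\ldots,u_{\ell-1}$.
Each step therefore gains at most one new color.
For $t\ge0$, a set $A$ of colors and $U\subseteq V$,
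let $\W(t,A,U)$ be the set of vertices from which Eve can force the play to have a prefix
that ends in $U$ and gains at least $t$ colors outside $A$.
This becomes a reachability game when we record the first $t$ such colors.
So $\W(t,A,U)$ is computable in time $N^{O(t)}$ for $t\ge1$,
and from every other vertex Adam can prevent all such prefixes.
Note that $\W(0,A,U)=\Attr(U)$, and that $\val(\G)\ge t$ if and only if $v_0\in\W(t,\emptyset,V)$.

A \emph{query} is a tuple $Q=(t,v,A,U)$ with $t\ge1$. It \emph{holds} if $v\notin\W(t,A,U)$.
For an integer $\rho\ge1$, it \emph{holds up to $\rho$} if
\[
v\notin\W(\rho(t-1)+1,\ A,\ U).
\]
Holding up to $1$ is the same as holding, and the condition weakens as $\rho$ grows.

Fix a decomposition $t=t_1+\cdots+t_q$ into positive integers.
A \emph{plan} for $Q$ is a directed graph with layers $0,\ldots,q$, whose edges go from one layer to the next.
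Each node $x$ is labeled by a vertex $v_x$ and a set of colors $C_x$, subject to three conditions:
\begin{itemize}
\item layer $0$ is a single node, labeled $(v,\emptyset)$;
\item $|C_x|\le t_1+\cdots+t_j$ for $x$ in layer $j$;
\item $v_x\notin\Attr(U)$ for $x$ in layer $q$.
\end{itemize}
Layers other than layer $0$ may be empty. A node $x$ in a layer $j<q$ defines the \emph{subquery}
\[
Q_x=(t_{j+1},\ v_x,\ A\cup C_x,\ U_x),
\qquad\text{where } U_x=V\setminus\set{v_y\mid x\to y}.
\]
The plan is \emph{nested} if $C_x\subseteq C_y$ whenever $x\to y$.

\begin{lemma}[Existence of plans]
\label{lem:exist}
If $Q$ holds, then for every decomposition of $t$ it has
\begin{itemize}
\item a nested plan with at most $n^j$ nodes in layer $j$, all of whose subqueries hold;
\item a plan with at most $n$ nodes in each layer, all of whose subqueries hold.
\end{itemize}
\end{lemma}

\begin{proof}
Let $r_j=t_{j+1}+\cdots+t_q$.
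We build a tree layer by layer, so that every node $x$ in layer $j$ satisfies
\begin{equation}
\label{eq:inv}
v_x\notin\W(r_j,\ A\cup C_x,\ U).
\end{equation}
At the root this says that $Q$ holds, and in layer $q$ it says that $v_x\notin\Attr(U)$.

Let $x$ be in layer $j<q$.
For each vertex $u$, ask whether there is a set $C$ of at most $t_{j+1}$ colors with
$u\notin\W(r_{j+1},A\cup C_x\cup C,U)$.
If so, choose one and give $x$ a child labeled $(u,C_x\cup C)$.
This preserves~\eqref{eq:inv} and the size condition, and the tree is nested.

Suppose that $Q_x$ does not hold.
Then from $v_x$ Eve can force a prefix that ends in some $u\in U_x$
and gains at least $t_{j+1}$ colors outside $A\cup C_x$.
Let $C$ consist of exactly $t_{j+1}$ of them.
No child was created for $u$, so $u\in\W(r_{j+1},A\cup C_x\cup C,U)$.
Eve can therefore go on to gain $r_{j+1}$ further colors outside $A\cup C_x$ and end in $U$.
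This contradicts~\eqref{eq:inv}, and proves the first item.

For the second, keep in each layer one node for each vertex occurring there as a label.
Redirect every edge leaving a kept node to the kept node of the next layer that has the same vertex as its target.
The subqueries of the kept nodes are unchanged.
\qed
\end{proof}

\begin{lemma}[Soundness of plans]
\label{lem:sound}
If $Q$ has a plan all of whose subqueries hold up to $\rho$, then $Q$ holds up to $\rho+q$.
If moreover the plan is nested, then $Q$ holds up to $\rho+1$.
\end{lemma}

\begin{proof}
Let $T_j=\rho(t_j-1)+1$, so that $T_j\ge1$.
Adam plays in phases $1,\ldots,q$.
Phase $j$ starts at $v_x$ for a node $x=x_j$ of layer $j-1$, the first phase using the root.
In it he follows a strategy witnessing $v_x\notin\W(T_j,A\cup C_x,U_x)$.
The phase ends as soon as the path played since its start has gained $T_j$ colors outside $A\cup C_x$, which may never happen.
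At that moment the current vertex is not in $U_x$.
So it is $v_y$ for a successor $y$ of $x$, and Adam sets $x_{j+1}=y$.
If phase $q$ ends, the current vertex is outside $\Attr(U)$, and he avoids $U$ from then on.

Consider a prefix consistent with this strategy and ending in $U$. It does not complete phase $q$.
Let $C$ be the union of the sets $C_{x_j}$ over the phases it starts.
In phase $j$ it gains at most $T_j$ colors outside $A\cup C$, and at most $T_q-1$ for $j=q$.
The number of colors it gains outside $A\cup C$ is thus at most
\[
\sum_{j=1}^qT_j-1\ =\ \rho(t-q)+q-1\ \le\ \rho(t-1).
\]
Each $C_{x_j}$ with $j\le q$ has size at most $t-t_q\le t-1$.
Hence $|C|\le q(t-1)$, and $|C|\le t-1$ if the plan is nested.
The prefix therefore gains at most $(\rho+q)(t-1)$ colors outside $A$,
and at most $(\rho+1)(t-1)$ in the nested case.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:upper}]
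For the first item, let $r=\lceil k^{1/g}\rceil$.
We define nondeterministic procedures $P_1,\ldots,P_g$, where $P_e$ takes queries with $t\le r^e$.
The procedure $P_1$ decides whether its query holds, in time $N^{O(r)}$.
For $e>1$, the procedure $P_e$ splits $t$ into $q\le r$ positive parts, each at most $r^{e-1}$.
It guesses a nested plan with at most $n^j$ nodes in layer $j$, checks that it is one,
and accepts if $P_{e-1}$ accepts every subquery.

By induction, Lemma~\ref{lem:exist} shows that $P_e$ has an accepting run on every query that holds,
and Lemma~\ref{lem:sound} shows that every query it accepts holds up to $e$.
A call takes time $N^{O(r)}$ apart from its $N^{O(r)}$ recursive calls, so $P_g$ runs in time $N^{O(gr)}$.

Run $P_g$ on $(t,v_0,\emptyset,V)$ with $t=\lceil k/g\rceil$.
If $\val(\G)<k/g$, the query holds and is accepted.
If it is accepted, then $\val(\G)\le g(t-1)<k$.

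For the second item, fix an integer $h>1/\eta$ and let $r=\lceil k^{1/h}\rceil$.
Let $P'_0$ decide queries with $t=1$ exactly.
For $1\le e\le h$, define $P'_e$ from $P'_{e-1}$ as above,
but with plans that have at most $n$ nodes per layer and need not be nested.
Then $P'_e$ accepts every query with $t\le r^e$ that holds, and only queries that hold up to $1+er$.
Each call makes at most $rn$ recursive calls, so $P'_h$ runs in time $N^{O(h)}$.
As before, it accepts the negative instances of $\Gap_{1+hr}$ and no positive one.
Since $1+hr\le k^\eta$ for large $k$, the result follows.
\qed
\end{proof}

\begin{corollary}[Limits of $\PSPACE$-hardness]
Suppose that $g(k)$ tends to infinity.
If $\Gap_g$ is $\PSPACE$-hard, then $\PSPACE\subseteq\NSUBEXP$,
and if it is $\NP$-hard, then $\coNP\subseteq\NSUBEXP$.
If $\Gap_{\log k/\log\log k}$ is $\PSPACE$-hard under quasi-polynomial-time reductions,
then $\PSPACE$ is contained in nondeterministic quasi-polynomial time.
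\end{corollary}

\begin{proof}
For every integer $c$ and all large $k$, a negative instance of $\Gap_g$ is a negative instance of $\Gap_c$.
So $\Gap_g\in\coNTIME(2^{N^\eta})$ for every $\eta>0$,
and the complement of any language that reduces to $\Gap_g$ is in $\NSUBEXP$.
For the last claim, the bound $N^{O(gk^{1/g})}$ is quasi-polynomial when $g=\lfloor\log k/\log\log k\rfloor$.
\qed
\end{proof}

The exponent $1/g$ is also of the right order, under a similar assumption.
By~\eqref{eq:size}, there is an absolute constant $c>0$ such that,
if $\Gap_g\in\coNTIME(2^{N^{c/g}})$ for some integer $g\ge2$,
then false quantified formulas of length $L$ can be recognized in nondeterministic time $2^{O(\sqrt L)}$.

\subsection{$\coNP$-hardness for large gaps}

Gaps far beyond those of Theorem~\ref{thm:main} still do not make the problem easy.

\begin{theorem}[Large gaps]
\label{thm:conp}
For every $0<\eta<1$, the problem $\Gap_g$ with $g(k)=2^{(\log k)^{1-\eta}}$ is $\coNP$-hard.
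\end{theorem}

We use the hardness of minimum monotone satisfying assignment, due to Dinur and Safra~\cite{DS04}; see also~\cite{ABMP01}.
A set of variables \emph{satisfies} a monotone formula if setting exactly these variables to true makes it true.
For every $0<\eta'<1$, given a monotone formula $\psi$ of size $\nu$ and an integer $1\le t\le\nu$,
it is $\NP$-hard to distinguish the case where some satisfying set has size at most $t$
from the case where all have size at least $\gamma t$, with $\gamma=2^{(\log\nu)^{1-\eta'}}$.

As in the reduction from vertex cover in~\cite{CAM08}, Eve questions Adam until he has revealed a solution.
We add a hashing step, so that a large solution yields almost all colors.

\begin{proof}
Take $\eta'=\eta/2$. We may assume that $\nu$ is large.
Let $g$ be an integer between $\sqrt\gamma/8$ and $\sqrt\gamma/4$,
and let $P$ be a prime between $\max(\nu,4gt)$ and twice that number.
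Identify the variables with distinct elements of $\mathbb{F}_P$.
Fix $J\subseteq\mathbb{F}_P$ of size $\lfloor P/(4gt)\rfloor$.
Its density $\beta=|J|/P$ lies between $1/(8gt)$ and $1/(4gt)$.
The colors are the $k=P^2$ affine maps $f:\mathbb{F}_P\to\mathbb{F}_P$.

The initial vertex belongs to Eve, who can move either to the root of $\psi$ or to a final part.
In $\psi$ the token descends from gates to their inputs, Eve owning conjunctions and Adam disjunctions.
A variable $x$ carries the $\beta k$ colors $f$ with $f(x)\in J$, and leads back to the initial vertex.
The final part has $\lfloor k/(2g)\rfloor$ rounds, in each of which Eve visits one color of her choice, and ends in a sink.

Suppose that a set $Y$ with $|Y|\le t$ satisfies $\psi$.
Adam keeps each descent on gates that are true under $Y$, so only variables of $Y$ are visited.
The value is at most $t\beta k+k/(2g)\le3k/(4g)<k/g$.

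Suppose instead that all satisfying sets have size at least $\gamma t$.
As long as the set $Y$ of visited variables does not satisfy $\psi$,
Eve starts a descent and keeps it on gates that are false under $Y$, reaching a new variable.
Eventually $|Y|\ge\gamma t$.
For a uniformly random $f$, the events $f(x)\in J$ with $x\in Y$ are pairwise independent and have probability $\beta$.
By Chebyshev's inequality, the fraction of unseen colors is at most $1/(\beta|Y|)\le8g/\gamma\le1/(2g)$.
Eve collects them in the final part and wins.

The construction takes polynomial time and $k=\nu^{O(1)}$, so $g\ge2^{(\log k)^{1-\eta}}$ for large $\nu$.
\qed
\end{proof}

\section{Approximation with reachability sets of bounded size}

The reachability sets in Theorem~\ref{thm:main} grow with the gap.
We now show that some growth is necessary unless $\PSPACE=\coNP$,
and that for approximating the value, linear growth is the right rate.

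\subsection{Singleton reachability sets}

Wang, Schewe and Wu~\cite{WSW15} proved that bounding the value from above is $\NP$-complete
when every vertex carries its own color.
We need the upper bound in the presence of uncolored vertices,
a case shown $\coNP$-hard in~\cite{BFH26}, and give a direct proof.

\begin{lemma}[Singletons]
\label{lem:single}
For games whose reachability sets are singletons, deciding whether $\val(\G)\le t$ is in $\NP$.
\end{lemma}

\begin{proof}
Make the game simple, and add a new initial vertex $z_0$ with a new color.
This raises the value by one, and we raise $t$ accordingly.
Let $Z$ be the set of colored vertices, so that the value counts visited vertices of $Z$.
We may assume $t\le|Z|$.

For $X,Y\subseteq Z$, say that Adam \emph{steers $X$ into $Y$} if from every $x\in X$ he can ensure that
the first vertex of $Z$ visited after at least one move, if there is one, lies in $Y$.
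This is monotone in $Y$, and can be checked in polynomial time by solving a reachability game.
Let $Z_0=\emptyset$.
For $e\ge1$, let $Z_e$ be the union of $Z_{e-1}$ and of all sets $X$ with $1\le|X|\le e$
that Adam steers into $X\cup Z_{e-|X|}$.
We claim that $\val(\G)\le t$ if and only if $z_0\in Z_t$.

From $Z_e$, Adam can limit the play to $e$ vertices of $Z$, by induction on $e$.
Indeed, from a set $X$ as above he keeps the colored vertices of the play in $X$ until, possibly, it reaches $Z_{e-|X|}$.

Conversely, let $z_0\notin Z_t$.
We show that Eve can force visits to distinct vertices $z_0,\ldots,z_t$ of $Z$ with $z_i\notin Z_{t-i}$.
Suppose that $1\le i\le t$, that $S=\set{z_0,\ldots,z_{i-1}}$ has been obtained, and that the token is on $z_{i-1}$.
Put $R=Z\setminus(S\cup Z_{t-i})$ and $Y=S\setminus\Attr(R)$.
By staying outside $\Attr(R)$, Adam steers $Y$ into $Y\cup Z_{t-i}$.
If $Y$ were nonempty, we would thus have $Y\subseteq Z_{t-i+|Y|}$.
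The least index $a$ with $z_a\in Y$ satisfies $a\le i-|Y|$, so this would give $z_a\in Z_{t-a}$, which is false.
Hence $Y$ is empty, and Eve can force a visit to a vertex $z_i\in R$. This proves the claim.

To certify $z_0\in Z_t$, guess sets $\emptyset=Z'_0\subseteq\cdots\subseteq Z'_t$ with $z_0\in Z'_t$.
For each $z\in Z'_e\setminus Z'_{e-1}$, guess a set $X\ni z$ of size at most $e$,
and check that Adam steers it into $X\cup Z'_{e-|X|}$.
The sets $Z_e$ pass this test, and any sets that pass it satisfy $Z'_e\subseteq Z_e$ by induction.
\qed
\end{proof}

\subsection{Reachability sets of size at most $s$}

Computing the value exactly is $\PSPACE$-hard for sets of size two~\cite{BHP25,BFH26}.
The next theorem strengthens this already for $s=2$.

\begin{theorem}[Sets of bounded size]
\label{thm:size}
There is a constant $c>0$ such that for every fixed $s\ge2$, on games with reachability sets of size at most $s$:
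\begin{enumerate}
\item $\Apx_s$ and $\Gap_s$ are in $\coNP$;
\item $\Apx_{1+c(s-1)}$ is $\PSPACE$-complete.
\end{enumerate}
\end{theorem}

The composition of Section~3 multiplies the size of the sets at each level, so the second item needs a different one.
After each assignment we let Eve audit Adam: he must point to false clauses,
and replay the parts of the game attached to their literals.
If the clauses are indeed false, he only repeats old colors. Otherwise he gives away new ones.
Each level adds at most one vertex to each reachability set.

\begin{proof}
For the first item, make $\G$ simple, and obtain $\G'$ by giving every colored vertex a color of its own.
Then $\val(\G)\le\val(\G')\le s\cdot\val(\G)$.
So $\val(\G')\le st$ holds for all negative instances of $\Apx_s$ and for no positive one,
and Lemma~\ref{lem:single} applies.
For $\Gap_s$, take $t=\lceil k/s\rceil-1$.

For the second item, only hardness has to be shown.
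Let $\Phi$, $\Gamma$ and $\D$ be as in Section~3.1.
Each $i\in\Gamma$ is carried by exactly one vertex of $\D$, and every path through $\D$ visits $3m$ of these vertices.
Put $h=s-1$ and $\ell=\lceil\varepsilon_0m\rceil$.

\medskip\noindent{\it Construction.}
The colors are the words in $\Gamma^h$.
For each word $w$ over $\Gamma$ of length at most $h$ we define two gadgets $R_w$ and $T_w$, each with one entry and one exit.
If $|w|=h$, each is a single vertex carrying $w$. Otherwise:
\begin{itemize}
\item $R_w$ is a copy of $\D$ in which all choices belong to Adam,
and the vertex of color $i$ is replaced by a copy of $R_{wi}$;
\item $T_w$ is a copy of $\D$ with its original owners,
in which the vertex of color $i$ is replaced by $T_{wi}$, followed by an \emph{audit}.
\end{itemize}
The audit starts at a vertex where Eve either leaves $T_w$ or opens a round.
In a round, Adam names $\ell$ clauses one at a time, in increasing order of index.
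Eve may stop him after any of them, and must do so after the last.
She then selects a position $p$ of the clause where she stopped.
The token goes through a copy of $R_{w(p,0)}$ and returns to the start of the audit.
The audit contains a single copy of $R_{w(p,0)}$ for each $p$.
Naming takes $O(m^2)$ uncolored vertices, which record the last index and the number of clauses named;
moves that would leave too few indices are omitted.

The game is $T_\epsilon$ followed by a sink, where $\epsilon$ is the empty word.
It has size $|\Phi|^{O(s)}$.
All colors in $R_w$ and $T_w$ have prefix $w$, and each such color occurs exactly once in $R_w$.
A color $u$ thus occurs once as $T_u$, and at most once in the audit of $T_w$ for each of its $h$ proper prefixes $w$.
So the reachability sets have size at most $s$.
Every path through $R_w$ sees exactly $(3m)^{h-|w|}$ colors. We set $t=(3m)^h$.

\medskip\noindent{\it False formulas.}
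We show by induction on $h-|w|$ that Adam has a strategy in $T_w$ with the following property:
for every consistent play, whether or not it leaves $T_w$,
some path through $R_w$ sees all the colors that the play sees in $T_w$.
This is clear if $|w|=h$.

Otherwise, Adam sets his variables so as to falsify at least $\ell$ clauses,
and follows the inductive strategy in each $T_{wi}$ that is entered.
Let $\pi_i$ be the path through $R_{wi}$ given by the induction hypothesis for the play in $T_{wi}$.
In every round of the audit he names only false clauses.
The position $p$ selected by Eve then holds a false literal, so $T_{w(p,0)}$ has been traversed.
Adam follows $\pi_{(p,0)}$, which he can do since all choices in $R_{w(p,0)}$ are his.
The required path through $R_w$ follows the assignment of the play and the paths $\pi_i$.
If the play stays forever in some $T_{wi}$, we complete this path arbitrarily after $\pi_i$.

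For $w=\epsilon$, this shows that the value is at most $t$.

\medskip\noindent{\it True formulas.}
We show by induction on $e=h-|w|$ that Eve can force the play to leave $T_w$ after seeing there at least
\[
f(e)=(3m)^e\left(1+\frac{e\ell}{3m}\right)
\]
colors. This is clear for $e=0$.

For $e>0$ she sets her variables so as to satisfy all clauses,
and follows the inductive strategy in the $3m$ gadgets $T_{wi}$ that are entered.
She then opens $\ell$ rounds, and leaves.
In each round she stops at a clause where she has not yet stopped in this audit.
There is one, since she has used fewer than $\ell$ clauses and Adam has to name $\ell$.
She selects a position $p$ holding a true literal, so $T_{w(p,0)}$ was not entered.
The $3m$ gadgets $T_{wi}$ and the $\ell$ gadgets $R_{w(p,0)}$ that are traversed
thus have pairwise distinct indices of the same length, hence disjoint sets of colors.
Eve sees at least $3m\,f(e-1)+\ell(3m)^{e-1}=f(e)$ colors.

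The value is therefore at least $f(h)\ge(1+\varepsilon_0(s-1)/3)\,t$, and $c=\varepsilon_0/4$ is suitable.
\qed
\end{proof}

\medskip\noindent{\bf Open problems.}
In the positive instances built for Theorem~\ref{thm:size}, Eve need not see all colors.
For $\Gap_g$ with sets of size at most $s$, our results give $\PSPACE$-hardness for $g=\Omega(\log s)$ when $s$ is large,
and membership in $\coNP$ for $g=s$. We do not know where the change occurs in between.
We also leave open the best constant $c$ in Theorem~\ref{thm:size},
and whether the gaps of Theorem~\ref{thm:conp} are in $\coNP$.

\end{document}
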